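# On the Quickest Transshipment Problem in Dynamic Networks – Lower Bounds for Linear and Second-Order Cone Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a single source, the capacities and supplies that allow a dynamic network to be emptied by time $T$ are described by a linear program whose size does not depend on $T$. We study the same question for many sources. A formulation may depend in any way on the graph, the transit times and $T$, but capacities and supplies must enter it linearly.

We prove that, for all constants $a,\delta>0$, some acyclic networks with one sink and $m$ arcs have no such linear or second-order cone formulation of size $m^aT^{1-\delta}$. The time-expanded network has size $O(mT)$, so its exponent of $T$ is optimal in this model. The bound is unconditional. It also shows that formulations which approximate the horizon within a factor $1+\epsilon$ can require size greater than $m^a\epsilon^{-1/2+\delta}$.

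A separate short reduction shows that, under the Strong Exponential Time Hypothesis, the quickest transshipment problem cannot be solved exactly in $O(m^{2-\delta})$ time.

## 1 Introduction

Ford and Fulkerson [11] gave two ways to turn a dynamic flow problem into a static one. The first copies the network once per time step. It is very general, but the resulting linear program grows with the horizon $T$. The second applies to one source and one sink, where a single static flow, repeated over time, is optimal. Its linear program is only as large as the network.

Lin and Jaillet [17] built on the second method. They wrote the quickest flow problem as a linear program on the original network and solved it within the time bound of cost scaling for min-cost flows. They closed by suggesting that this approach might extend to the *quickest transshipment problem*, in which every source has its own supply.

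That problem is solvable in polynomial time, as Hoppe and Tardos [14] showed using submodular function minimization. This leaves a structural question. Does it have a small static formulation, comparable to the one for a single source?

We show that it does not, if capacities and supplies are to enter linearly, as they do in both constructions of Ford and Fulkerson. Even with one sink, no polynomial factor in the size of the network can buy a smaller power of $T$.

**1.1 Related Work** Strongly polynomial algorithms for the quickest flow problem were given by Burkard et al. [4] and by Saho and Shigeno [19]. For quickest transshipments, Schlöter et al. [20] and Kamiyama [15] developed discrete Newton methods that minimize a submodular function in each step. Skutella [21] surveys the area. The case of one sink is called the *evacuation problem*.

Fleischer and Skutella [9] introduced condensed time-expanded networks. These give formulations of size polynomial in $m$ and $1/\epsilon$ that approximate the horizon within a factor $1+\epsilon$.

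Cuts over time, together with a choice of terminals, form a mixed-integer set with difference constraints. Conforti et al. [7] gave pseudo-polynomial formulations for such sets, and Zambelli [24] showed how to optimize over them in strongly polynomial time.

Lower bounds for linear formulations go back to Yannakakis [23]. Rothvoss [18] proved one for perfect matchings, which are also solvable in polynomial time. We use the method of Chan et al. [5], who reduce such bounds to statements about functions of few variables by planting a small instance at random in a large one. Our partition lemma follows Göös et al. [12] and Kothari et al. [16]. The step from linear to second-order cone programs uses Ben-Tal and Nemirovski [2] and Briët et al. [3]. The graph in our running-time reduction is adapted from hardness proofs for maximum flows [1, 8].

**1.2 Our Results** Fix a network with transit times $\tau$ and one sink. Let $K_T$ be the set of pairs $(u,b)$ of arc capacities and source supplies for which all supply can reach the sink by time $T$. With one source of supply $F$, membership in $K_T$ means that some static flow $x$ of value $v$ satisfies
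$$0\le x\le u,\qquad Tv-\sum_e\tau_ex_e\ge F. \tag{1.1}$$
This system has size $O(m)$ and is the starting point of [17]. With many sources and integer transit times, time expansion describes $K_T$ with $O(mT)$ inequalities [10, 11].

**THEOREM 1.1.** *For all $a,\delta>0$ there are infinitely many acyclic single-sink networks, with $m$ arcs, integer transit times and an integer horizon $T$, that have the following property. Every linear or second-order cone formulation of a set $P$ with*
$$K_T\subseteq P\subseteq K_{T+1/T}$$
*has size greater than $m^aT^{1-\delta}$. In these networks $T$ is bounded by a polynomial in $m$ whose degree depends on $a$ and $\delta$.*

Taking $P=K_T$ rules out exact formulations of size polynomial in $m$ and $\log T$. Taking $\epsilon=T^{-2}$ shows that a polynomial dependence on $1/\epsilon$, as in [9], is necessary.

**COROLLARY 1.1.** *For all $a,\delta>0$ there are single-sink networks, horizons $T$ and arbitrarily small $\epsilon>0$ for which every linear or second-order cone formulation of a set between $K_T$ and $K_{(1+\epsilon)T}$ has size greater than $m^a\epsilon^{-1/2+\delta}$.*

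For one source and polynomially bounded integer data, (1.1) can be tested in $m^{1+o(1)}$ time [6]. Many sources also make a difference here.

**THEOREM 1.2.** *Assume the Strong Exponential Time Hypothesis. For no $\delta>0$ can one decide in $O(m^{2-\delta})$ time whether $(u,b)\in K_T$, even in acyclic single-sink networks with all data integers between $0$ and $m$.*

The instances behind Theorem 1.1 consist of two families of paths. One family is used early, the other is used late, and the two share arcs. A cut pays for a shared arc once, although both families need it. We first show that local certificates of a certain kind cannot account for this. We then hide the times at which the paths switch on and off, which forces every small formulation to use such certificates.

**Organization:** Section 2 defines the model and proves the statement about local certificates. Section 3 builds the dynamic networks and proves the two theorems. Section 4 discusses the scope of the results. Proofs of the lemmas are in the appendices.

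## 2 Mathematical Models and Local Certificates

### 2.1 Preliminaries

**Network:** $G=(V,E)$ is a directed graph with $m$ arcs, transit times $\tau_e\ge0$, a set $V^+$ of sources without incoming arcs, and a sink $t$. Parallel arcs are allowed. We write $r^+=\max\{r,0\}$.

**Dynamic Flow:** We use the continuous-time model [21]. Flow enters arc $e$ at rate at most $u_e$ and leaves it $\tau_e$ time units later. Source $s$ must send $b_s$ units to $t$ by time $T$. Our results hold whether or not flow may wait at intermediate nodes.

**Cut over Time:** Let $X\subseteq V^+$, and let $\pi:V\to[0,T]$ satisfy $\pi_t=T$ and $\pi_s=0$ for $s\in X$. Every $(u,b)\in K_T$ satisfies
$$\sum_{e=(p,q)\in E}u_e(\pi_q-\pi_p-\tau_e)^+-\sum_{s\in X}b_s\ \ge\ 0. \tag{2.1}$$
Indeed, regard node $p$ as lying on the source side from time $\pi_p$ on. The supply of $X$ must pass to the sink side, and it can do so only by entering some arc $(p,q)$ during $[\pi_p,\pi_q-\tau_e)$. We call the left side of (2.1) the *slack*.

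**Formulation:** A formulation of a set $P$ is a finite system of linear equations, linear inequalities and second-order cone constraints, in $(u,b)$ and auxiliary variables, whose projection onto $(u,b)$ is $P$. Its *size* is the number of inequalities plus the total dimension of the cones. Coefficients may be arbitrary real numbers.

### 2.2 Templates and Safe Terms

**Lines and Crossings:** Let $N$ be a positive multiple of 4. Take a finite covering graph of $K_{N,N}$ with girth greater than $30N$. Such a cover exists because free groups are residually finite. Call the vertices on its two sides *rows* and *columns*, and call both *lines*.

Each line has a *type* in $\{1,\dots,N\}$ and meets exactly one line of each type from the other side. The edges are the *crossings*, and $\Gamma$ is the set of crossings. A crossing of a row of type $i$ and a column of type $j$ has coordinates $(i,j)$. It has *position* $j$ on its row and position $i$ on its column.

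**Template:** The template $H$ is a digraph with two *anchors* $o_0,o_1$ and an arc $(x^-,x^+)$ for each crossing $x$. Each line $L$ becomes a directed path.

- A row traverses the arcs of its crossings in increasing order of position and then goes to $o_0$. Its first node is called $v_L$.
- A column starts at $o_1$ and traverses the arcs of its crossings in decreasing order of position. Its last node is called $v_L$.

Positions $\xi$ and $\xi+1$ of a line are joined by a path with $M$ new inner nodes, called *segment* $\xi$ of the line. The anchor counts as position $N+1$. There are $2|\Gamma|$ segments.

For a crossing $x$ with coordinates $(i,j)$, give $x^\pm$ the *height* $j-i\pm\frac13$. Heights increase along directed paths, so $H$ is acyclic.

Each node $p$ has a real variable $y_p$, with $y_{o_0}=0$ and $y_{o_1}=1$ fixed. Each line has a *switch* $z_L\in\{0,1\}$. Define
$$S(y,z)=\sum_{(p,q)\in H}(y_q-y_p)^++\sum_{L\text{ row}}z_L\,y_{v_L}+\sum_{L\text{ column}}z_L\,(1-y_{v_L}). \tag{2.2}$$
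In Section 3 this will be the slack of a cut. The definitions are symmetric under reversing all arcs, exchanging rows with columns, and replacing $y$ by $1-y$.

**Safe Term:** A *term* $\psi$ of width $d$ assigns values in $\{0,1\}$ to at most $d$ of the non-fixed variables. We say that it *reads* these variables, and we identify it with its indicator function on 0/1 points $(y,z)$.

The term is *unsafe* if there are a 0/1 point $(y,z)$ satisfying it, a sign $\varsigma\in\{+1,-1\}$, and a nonempty node set $W$ containing no anchor and no neighbor of an anchor, such that:

1. $S(y+\varsigma\Delta\mathbf 1_W,z)=0$ for all $\Delta\ge2$;
2. no arc between $W$ and its complement has both ends read by $\psi$.

Otherwise it is *safe*. Informally, an unsafe term cannot exclude that part of the cut has moved far away in time, leaving no slack.

**THEOREM 2.1.** *For every $d\ge 1$ there is a template for which $S$, restricted to 0/1 points, is not a nonnegative combination of safe terms of width $d$.*

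Choose $N$ so that
$$\sum_{\ell=1}^{N/4-1}\frac1\ell>144\,d\,3^d, \tag{2.3}$$
then choose $\Gamma$, and finally take $M$ large. For the rest of this section suppose, for a contradiction, that $S=\sum_\psi\lambda_\psi\psi$, with $\lambda_\psi\ge0$ and all $\psi$ safe of width $d$.

**Configuration:** The *cells* are the nodes $x^\pm$, the switches and the segments. A *configuration* $\omega$ gives each node $x^\pm$ and each switch a value in $\{0,1\}$. It gives each segment one of the states $0$, $1$ or *marked*.

A configuration determines a random 0/1 point. In state 0 or 1, all inner nodes of a segment take that value. On each marked segment we independently choose $\kappa\in\{1,\dots,M-1\}$ uniformly. The first $\kappa$ inner nodes get value 1 and the others get value 0.

The value of $S$ does not depend on these choices, and we denote it by $S(\omega)$. Each crossing arc and each line contributes at most 1, and each segment at most 2. Hence $S(\omega)\le6|\Gamma|$.

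Let $\psi(\omega)$ be the probability that $\psi$ holds. It depends only on the at most $d$ cells in which $\psi$ reads a variable.

A term *witnesses* a segment if it assigns $1,0$, in this order, to two consecutive inner nodes. Fix an order on the segments, and call the first segment that a term witnesses its *owner*. Put
$$F_\gamma(\omega)=\sum_{\psi\text{ owned by }\gamma}\lambda_\psi\,\psi(\omega).$$
Then $F_\gamma(\omega)=0$ unless $\gamma$ is marked, and
$$\sum_\gamma F_\gamma(\omega)\le S(\omega). \tag{2.4}$$

**Clean Configuration:** A configuration is *column-clean* if the following hold.

- No arc $(p,q)$ has $y_q>y_p$.
- The switches equal to 1 are those of a nonempty set of columns. Each such column $L$ has one marked segment, with index $\xi_L<N$, and no other segment is marked.
- The set of crossings at positions at most $\xi_L$ on these columns is closed under moving to the preceding position on a row.

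*Row-clean* is the symmetric notion, and *clean* means either one.

**LEMMA 2.1.** *If $\omega$ is clean, then $\sum_\gamma F_\gamma(\omega)$ equals the number of marked segments.*

**LEMMA 2.2.** *If $M$ is large enough, then $F_\gamma(\omega)\le1+1/(8|\Gamma|^2)$ for all $\gamma$ and $\omega$.*

**LEMMA 2.3.** $\sum_\psi\lambda_\psi\max_\omega\psi(\omega)\le6\cdot3^d|\Gamma|$.

*Proof.* See Appendix A for all three. □

There are at most $2|\Gamma|$ marked segments. The first two lemmas therefore give
$$F_\gamma(\omega)\ge1-\frac1{4|\Gamma|}\qquad\text{if $\omega$ is clean and $\gamma$ is marked.} \tag{2.5}$$
We next construct configurations that look almost clean from each marked segment, but have less slack than marks.

**Growing:** Let $L'$ be the line that crosses $L$ at position $k$. The *child* of $L$ at $k$ is the line that crosses $L'$ one position before $L$ does. It exists unless $L$ has type 1, and its type is one less than that of $L$.

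To give a column *threshold* $\xi$ means to set its switch to 1, mark its segment $\xi$, and prescribe the value 0 on its crossings at positions at most $\xi$ and 1 on the others. For a row, exchange the values 0 and 1.

For $k\le\xi$, to *grow* from $L$ at $k$ with threshold $\xi$ means to give the child at $k$, if it exists, threshold $\xi$. We then recursively grow from that child at all positions at most $\xi$, with the same threshold.

**Defect:** A *defect* is a pair $(x,\ell)$, where $x$ is a crossing with coordinates $i,j\in(N/4,3N/4]$ and $1\le\ell<N/4$. Its *weight* is $1/\ell$. Let $I$ and $J$ be the row and the column of $x$. We associate three configurations with the defect.

- In $\omega^{\rm lo}$, column $J$ has threshold $i-\ell$. We grow from $J$ at all positions at most $i-\ell$, with threshold $i-\ell$.
- In $\omega^{\rm hi}$, column $J$ has threshold $i+\ell$. We grow at positions at most $i-\ell$ with threshold $i-\ell$, and at positions in $(i-\ell,i+\ell]$ with threshold $i+\ell$.
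- In $\omega$, we set $z_J=1$ and mark segments $i-\ell$ and $i+\ell$ of $J$. We prescribe $y_{x^-}=0$ and $y_{x^+}=1$. The other crossings of $J$ get 0 at positions in $[1,i-\ell]\cup(i,i+\ell]$, and 1 elsewhere. We grow at positions at most $i-\ell$ with threshold $i-\ell$, and at positions in $(i,i+\ell]$ with threshold $i+\ell$. We do the symmetric construction on the row $I$.

All three are completed by the same rule. An unprescribed crossing node gets 0 if it is reached from a prescribed 0, and it gets 1 if it reaches a prescribed 1. Here we use only directed paths with no prescribed node in their interior. Every other crossing node gets its *background* value, which is 1 if its height is less than $j-i$ and 0 otherwise. An unmarked segment $\xi$ copies the value of its endpoint at position $\xi$. All remaining switches are 0.

**LEMMA 2.4.** *These configurations are well defined, and $\omega^{\rm lo}$ and $\omega^{\rm hi}$ are column-clean. The number of marked segments of $\omega$ is $S(\omega)+1$.*

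*Proof.* See Appendix A. □

Let $\gamma$ be a marked column segment of $\omega$. If its index is $i-\ell$, it is also marked in $\omega_\gamma:=\omega^{\rm lo}$. If its index is $i+\ell$, it is also marked in $\omega_\gamma:=\omega^{\rm hi}$. For a marked row segment, define the row-clean configuration $\omega_\gamma$ symmetrically.

**LEMMA 2.5.** *Fix a segment $\gamma$ and a cell $\nu$. The defects for which $\gamma$ is marked in $\omega$ and $\nu$ differs between $\omega$ and $\omega_\gamma$ have total weight at most 3.*

*Proof.* See Appendix A. □

*Proof of Theorem 2.1.* For each defect, (2.4), (2.5) and Lemma 2.4 give
$$\sum_{\gamma\text{ marked in }\omega}\big(F_\gamma(\omega_\gamma)-F_\gamma(\omega)\big)\ge\frac12. \tag{2.6}$$
Multiply by the weight and sum over all defects. A quarter of the crossings are eligible, so the right side becomes $\frac{|\Gamma|}8\sum_{\ell<N/4}1/\ell$.

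A term $\psi$ contributes to the left side only through its owner $\gamma$, and only if one of its cells differs between $\omega$ and $\omega_\gamma$. By Lemma 2.5, its total contribution is at most $3d\,\lambda_\psi\max_{\omega'}\psi(\omega')$. By Lemma 2.3, the left side is at most $18d\,3^d|\Gamma|$. This contradicts (2.3). □

## 3 Lower Bounds for Dynamic Networks

Fix an integer $c\ge1$, and take the template $H$ of Theorem 2.1 for $d=2c$. We construct a network for each large integer $w$. Constants in this section depend on $c$ but not on $w$.

**Hidden Offsets:** Let $D=c+1$, and let $\mathcal W$ be the family of nonempty sets of non-anchor nodes of $H$. For $p\in H$ and $W\in\mathcal W$, put $g_p(W)=D$ if $p\in W$ and $g_p(W)=0$ otherwise.

Replace each arc $(p,q)$ of $H$ by a path along which the vector $g$ moves from $g_p$ to $g_q$. Each step changes one coordinate by one, and every coordinate moves monotonically. Call the resulting digraph $H'$. Number its nodes topologically by $\mathrm{rk}(p)=0,1,\dots$, with $o_1$ first and $o_0$ last.

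Let $\Lambda=4|\mathcal W|w^D$ and $T=\Lambda\,\mathrm{rk}(o_0)$, so that $T=\Theta(w^{c+1})$. For $\alpha\in\{0,\dots,w^D-1\}^{\mathcal W}$ define
$$\theta_p(\alpha)=\Lambda\,\mathrm{rk}(p)+2\sum_{W\in\mathcal W}\big(\alpha_W\bmod w^{g_p(W)}\big) \tag{3.1}$$
for $p\ne o_1$, and put $\theta_{o_1}=-1$. Note that $\theta_{o_0}=T$.

For an arc $(p,q)$ of $H'$, the difference $\theta_q-\theta_p$ is positive and depends on a single base-$w$ digit of $\alpha$. It therefore takes at most $w$ values.

**The Network:** The anchor $o_1$ becomes a source, and $o_0$ becomes the sink $t$. Every other node of $H'$ has $w$ copies. The arcs are as follows.

- For each arc $(p,q)$ of $H'$, each pair of copies of its ends, and each possible value of $\theta_q-\theta_p$, there is an arc with that transit time.
- Each line $L$ has $w$ sources. Each of them has an arc of transit time 0 to every copy of $v_L$.
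- For each column $L$, every copy of $v_L$ has an arc of transit time 0 to $t$.

The network is acyclic, and $w\le m=O(w^3)$.

**Instances:** Let $\mathcal V$ consist of the lines and the non-anchor nodes of $H'$. A *selection* $\sigma\in\{1,\dots,w\}^{\mathcal V}$ chooses one source for each line and one copy of each node.

In the instance $(\alpha,\sigma)$, capacity 1 is given to the arcs that form the selected copy of $H'$ with transit times $\theta_q(\alpha)-\theta_p(\alpha)$. Capacity 1 is also given to the arcs of the last two kinds whose ends are selected, with $t$ counting as selected. All other capacities are 0.

The selected source of a row $L$ has supply $\theta_{v_L}$, and that of a column $L$ has supply $\theta_{v_L}+1$. The source $o_1$ has supply $\sum_{L\text{ column}}(T-\theta_{v_L}-1)$. All other supplies are 0.

**Cuts:** A *label* is a bit, optionally accompanied by a *modifier* $(W,\varsigma)\in\mathcal W\times\{+1,-1\}$. Let $\mathcal L$ be the set of labels. A *table* $A$ assigns a label to each of the $w$ copies of each element of $\mathcal V$. A selection extracts from it a *pattern* $A(\sigma)\in\mathcal L^{\mathcal V}$.

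The pair $(\alpha',A)$ defines a cut for the horizon $T'=T+1/T$.

- A copy of node $p$ has $\pi$ equal to $\theta_p(\alpha')$ plus its bit. If it has the modifier $(W,+1)$, the residue indexed by $W$ in (3.1) is first replaced by $w^{g_p(W)}-1$. If it has the modifier $(W,-1)$, that residue is replaced by 0.
- The set $X$ consists of $o_1$, the row sources with bit 1, and the column sources with bit 0.
- We set $\pi=0$ on $X$, and $\pi=T'$ on the other sources and on $t$.

The *slack matrix* lists the slack (2.1) of each cut $(\alpha',A)$ at each instance $(\alpha,\sigma)$. Let $S'$ be the function (2.2) with $H'$ in place of $H$.

**LEMMA 3.1.** *Every instance belongs to $K_T$. The slack of $(\alpha',A)$ at $(\alpha,\sigma)$ is $S'(y,z)+O(1/T)$. Here $y_p$ is the value of $\pi$ at the selected copy of $p$ minus $\theta_p(\alpha)$, and $z_L$ is the bit of the selected source of $L$.*

The *default pattern* of a 0/1 point $(y,z)$ of $H$ has no modifiers. It gives the bit $z_L$ to line $L$ and the bit $y_p$ to node $p$ of $H$. It also gives the bit $y_p$ to the inner nodes of each path that replaces an arc $(p,q)$.

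**LEMMA 3.2.** *Let $(y,z)$ be a 0/1 point of $H$.*

*(a) If $\alpha'=\alpha$ and $A(\sigma)$ is the default pattern of $(y,z)$, the slack is $S(y,z)+O(1/T)$.*

*(b) Let $W\in\mathcal W$ contain no neighbor of an anchor, and suppose $S(y+\varsigma\Delta\mathbf 1_W,z)=0$ for all $\Delta\ge2$. Let $\alpha'$ differ from $\alpha$ only in coordinate $W$, with $\varsigma(\alpha'_W-\alpha_W)>0$. Then there is a pattern for which the slack is $O(1/T)$. It differs from the default pattern only at inner nodes of paths that replace arcs between $W$ and its complement.*

**LEMMA 3.3.** *Suppose a set $P$ with $K_T\subseteq P\subseteq K_{T'}$ has a formulation of size at most $w^c$. Then the slack matrix is, entrywise, within $w^{-c-1}$ of a sum of $O(w^c\log w)$ nonnegative rank-one matrices.*

**LEMMA 3.4.** *Any set of tables can be partitioned into parts and a remainder of density less than $w^{-c-1}$, so that each part $\mathcal P$ has the following property. Its tables all extend a partial table $\beta$ with $O(\log^2w)$ entries. For every $\sigma$, and for $A$ uniform in $\mathcal P$, the pattern $A(\sigma)$ is distributed within a factor $1\pm o(1)$ of uniformly on the patterns that agree with the selected entries of $\beta$.*

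*Proof.* See Appendix B for all four. □

**THEOREM 3.1.** *For all sufficiently large $w$, every formulation of a set $P$ with $K_T\subseteq P\subseteq K_{T'}$ has size greater than $w^c$.*

*Proof.* Suppose that this fails for infinitely many $w$. We show that $S$ is a limit of nonnegative combinations of safe terms of width $2c$. There are finitely many such terms, so the cone that they generate is closed. This will contradict Theorem 2.1.

*Step 1: rectangles.* Take the rank-one matrices of Lemma 3.3. Scale each so that its factor on the cut side has maximum 1. Its other factor is then $O(T)$. Round all positive factor values down to powers of $1+1/\log w$. Each rank-one matrix becomes a weighted sum of disjoint rectangles $\mathcal A\times\mathcal B$, where $\mathcal A$ is a set of cuts and $\mathcal B$ is a set of instances.

Keep the rectangles whose weight $\rho$ satisfies
$$w^{-c-1/2}\le\rho\le1+\max S,$$
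where the maximum is over 0/1 points. For these, both factors lie between $w^{-O(1)}$ and $w^{O(1)}$. So we keep $O(w^c\log^5w)$ rectangles, each of bounded weight.

Consider an entry as in Lemma 3.2(a). No rectangle of larger weight contains it, and the rectangles of smaller weight contribute $o(1)$ in total. The kept rectangles therefore sum to $S(y,z)+o(1)$ at this entry. Moreover, since $1/T=O(w^{-c-1})$, no kept rectangle contains an entry as in Lemma 3.2(b).

*Step 2: averaging.* Write $\mathcal A_\alpha=\{A:(\alpha,A)\in\mathcal A\}$. Choose $\alpha,\sigma,A$ independently and uniformly. If $\varphi$ is the default pattern of $(y,z)$, then
$$S(y,z)+o(1)=|\mathcal L|^{|\mathcal V|}\sum_{\mathcal A\times\mathcal B}\rho\,\Pr\big[(\alpha,\sigma)\in\mathcal B,\ A\in\mathcal A_\alpha,\ A(\sigma)=\varphi\big]. \tag{3.2}$$
Partition each $\mathcal A_\alpha$ by Lemma 3.4. For a given rectangle and a given $\sigma$, let
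$$Y(\alpha)=\{A(\sigma):A\in\mathcal A_\alpha\}.$$
Call $\alpha$ *regular* if, for every $W$ and $\varsigma$, there is an $\alpha'$ with $Y(\alpha')=Y(\alpha)$ that differs from $\alpha$ only in coordinate $W$ and has $\varsigma(\alpha'_W-\alpha_W)>0$.

For each rectangle we remove three events from (3.2).

- The table $A$ lies in the remainder. This has probability less than $w^{-c-1}$.
- The selection hits more than $c$ entries of the partial table $\beta$ of the part containing $A$. This has probability $O((\log^2w/w)^{c+1})$, since $\beta$ is independent of $\sigma$.
- The vector $\alpha$ is not regular. The function $Y$ takes a bounded number of values. When only $\alpha_W$ varies, each value has one largest and one smallest preimage. So this event has probability $O(w^{-D})=O(w^{-c-1})$.

Summed over the kept rectangles, the removed amount is $o(1)$.

Each remaining choice of rectangle, $\alpha$, $\sigma$ and part determines a partial pattern $\beta_\sigma$ on at most $c$ elements of $\mathcal V$. By Lemma 3.4, its contribution to (3.2) is a nonnegative number independent of $(y,z)$, times $1\pm o(1)$, times the indicator that $\varphi$ extends $\beta_\sigma$. Since $S$ is bounded, it is a limit of nonnegative combinations of these indicators.

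*Step 3: safety.* Let $R$ be the following set of variables of $H$. It contains those on which $\beta_\sigma$ is defined. It also contains the non-anchor ends of every arc of $H$ whose replacing path has an inner node on which $\beta_\sigma$ is defined. Then $|R|\le2c$, and the indicator depends only on $R$. It is therefore a sum of terms that read exactly $R$.

Suppose one of these terms is unsafe, as shown by $(y,z)$, $W$ and $\varsigma$. Take $\alpha'$ from the definition of regularity, and let $\varphi'$ be the pattern of Lemma 3.2(b).

No arc between $W$ and its complement has both ends in $R$. So $\beta_\sigma$ is undefined wherever $\varphi'$ differs from the default pattern of $(y,z)$, and $\varphi'$ extends $\beta_\sigma$. By Lemma 3.4, $\varphi'\in Y(\alpha)=Y(\alpha')$.

Hence some $(\alpha',A')\in\mathcal A$ has $A'(\sigma)=\varphi'$. Since $(\alpha,\sigma)\in\mathcal B$, the rectangle contains an entry as in Lemma 3.2(b). This contradicts Step 1, so all the terms are safe. □

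*Proof of Theorem 1.1.* Choose $c$ with $(c+1)\delta>3a+1$. Then
$$m^aT^{1-\delta}=O\big(w^{3a+(c+1)(1-\delta)}\big)=o(w^c).$$
Also $T\le m^{c+2}$ for large $w$. Now apply Theorem 3.1. □

**Time complexity:** The bound on running time has an independent and much shorter proof.

*Proof of Theorem 1.2.* In the orthogonal vectors problem we are given $p_1,\dots,p_n,q_1,\dots,q_n\in\{0,1\}^r$, and we ask whether some $p_i$ is orthogonal to some $q_j$. Under the hypothesis, no algorithm solves this in time $O(n^{2-\delta}\,\mathrm{poly}(r))$ [22]. We may assume that no vector is zero.

Create a source $s_i$ with supply $n$ for each $i$, a node for each coordinate, and a node for each $q_j$. Join $s_i$ to each coordinate in the support of $p_i$, with capacity $n$ and transit time $i-1$. Join each coordinate in the support of $q_j$ to $q_j$, and join $q_j$ to $t$, all with capacity 1 and transit time 0. Then $n\le m=O(nr)$. Let $T=n$.

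If there is no orthogonal pair, each $s_i$ can reach every $q_j$. It can send one unit through each of them, arriving during $[i-1,i)$. So the instance is feasible.

If $p_i$ is orthogonal to $q_j$, consider the sources $s_i,\dots,s_n$. Their flow can use the arc $(q_j,t)$ only from time $i$ on, and the other arcs into $t$ only from time $i-1$ on. They can deliver at most $n(n-i+1)-1$ units, which is less than their supply. □

## 4 Conclusions and Future Research

For a single source, the horizon can be removed from the size of the formulation altogether. For many sources, every linear or second-order cone formulation in the capacities and supplies must, in the worst case, grow almost linearly with $T$ or superpolynomially with $m$. In particular, no polynomial-size static network whose capacities and supplies depend linearly on $(u,b)$ can capture the evacuation problem exactly. The instances that force this are simple. Their capacities are 0 or 1, and their supplies are shipped along fixed paths without waiting.

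Theorem 1.1 has a definite scope. It does not cover formulations built for one fixed capacity vector, reductions that use the capacities nonlinearly, or semidefinite programs. The template grows very quickly with $c$, so the superpolynomial growth in $m$ that the proof gives is slow. We also do not claim that the exponent $1/2$ in Corollary 1.1 is optimal.

Theorem 1.2 conditionally excludes the almost-linear running times now known for min-cost flows. It leaves room for an exact algorithm whose running time is close to the product of the numbers of nodes and arcs. Such an algorithm would match the cost-scaling bound that Lin and Jaillet obtained for one source.

## A Proofs of Some of the Results in Section 2

*Proof of Lemma 2.1.* By symmetry, let $\omega$ be column-clean, with $k$ marked segments. Let $W_0$ be the set of crossings in the definition. Values never increase along arcs, so $y=0$ on $W_0$ and $S(\omega)=k$.

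Take any point $(y,z)$ drawn from $\omega$, and a term $\psi$ of width $d$ that it satisfies and that witnesses no segment. It suffices to show that $\psi$ is unsafe. Let $W$ consist of:

- the nodes of the crossings in $W_0$, and the inner nodes of segments joining two such crossings;
- the inner nodes with value 0 on the marked segments;
- on each row segment leaving $W_0$, the inner nodes up to the tail of some inner arc whose ends are not both read by $\psi$.

The last choice is possible because $M$ is large. The set $W$ contains no neighbor of an anchor, and $y=0$ on $W$.

Since $W_0$ is closed under moving backward on rows, the only arcs entering $W$ are the $k$ arcs where the marked segments drop from 1 to 0. The term $\psi$ does not read both ends of any of them. The only arcs leaving $W$ are those chosen above.

Raise $y$ on $W$ by $\Delta\ge2$. Each entering arc contributes $\Delta-1$ to (2.2), and each of the $k$ active switches contributes $1-\Delta$. Everything else contributes 0. So $S$ becomes 0, and $\psi$ is unsafe. □

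*Proof of Lemma 2.2.* Let $\gamma$ be marked, write $s=S(\omega)$, and fix the random choices on all other segments. Let $p_\kappa$ be the point obtained with choice $\kappa$ on $\gamma$. The terms satisfied by $p_\kappa$ have total coefficient $s$. Let $\phi(\kappa)\le s$ be the total coefficient of those owned by $\gamma$.

Fix an integer $k$. For $r\in\{2,4,\dots,2^k\}$ and $\kappa+2r<M$, define $p_{\kappa,r}$ by giving the inner nodes of $\gamma$ the values
$$1^\kappa\,0^r\,1^r\,0^{M-\kappa-2r}.$$
Then $S(p_{\kappa,r})=s+1$. This point differs from $p_\kappa$ only on the nodes in $(\kappa+r,\kappa+2r]$. It differs from $p_{\kappa+2r}$ only on the nodes in $(\kappa,\kappa+r]$.

A term owned by $\gamma$ and satisfied by $p_{\kappa+2r}$ is not satisfied by $p_\kappa$. Therefore
$$s+1\ \ge\ (s-e_{\kappa,r})+(\phi(\kappa+2r)-e'_{\kappa,r}).$$
Here $e_{\kappa,r}$ is the total coefficient of the terms satisfied by $p_\kappa$ that read a node in the first interval. Likewise, $e'_{\kappa,r}$ is that of the terms satisfied by $p_{\kappa+2r}$ that read a node in the second.

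For fixed $\kappa$, the first intervals are disjoint as $r$ varies. For fixed $\kappa+2r$, the second intervals are disjoint. Each term reads at most $d$ nodes, so each of $e$ and $e'$ sums to at most $(M-1)ds$ over all pairs $(\kappa,r)$.

For each $r$, the index $\kappa+2r$ misses at most $2^{k+1}$ of the $M-1$ possible values. Summing over all pairs gives
$$\frac1{M-1}\sum_\kappa\phi(\kappa)\le1+\frac{2ds}k+\frac{2^{k+1}s}{M-1}.$$
Recall that $s\le6|\Gamma|$. Choose $k$ large and then $M$ large, and average over the choices on the other segments. □

*Proof of Lemma 2.3.* Give every cell an independent, uniformly random state, and call the result $\omega'$. For any $\psi$ and $\omega$, with probability at least $3^{-d}$ the configuration $\omega'$ agrees with $\omega$ on all cells read by $\psi$. Hence $\mathbb E\,\psi(\omega')\ge3^{-d}\max_\omega\psi(\omega)$. Finally, $\sum_\psi\lambda_\psi\,\mathbb E\,\psi(\omega')=\mathbb E\,S(\omega')\le6|\Gamma|$. □

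In the next two proofs, we view crossings as vertices and segments as edges, and we place each switch at the first crossing of its line. Growing has fewer than $N$ generations, and a directed path meets fewer than $2N$ crossings. So everything that departs from the background lies within distance $5N$ of $J$ in the covering graph. By the choice of girth, we may argue as in a tree.

*Proof of Lemma 2.4.* In each of the three configurations, the lines with switch 1 and the segments joining parents to children form a subtree. It contains all prescribed nodes. A directed path that leaves this subtree does not return, so no node receives both 0 and 1 from the completion rule.

Inside the subtree, values never increase along an arc, except on $(x^-,x^+)$ in $\omega$. In particular, a segment joining a parent to a child has equal values at its two ends.

Outside the subtree, the completion rule propagates 0 forward and 1 backward, and the background is non-increasing. So it creates no further increase.

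In $\omega^{\rm lo}$ and $\omega^{\rm hi}$, consider a column with threshold $\xi$ and a position $k\le\xi$. Its child at $k$, if it exists, has threshold at least $k$. This is the closure condition, so both configurations are column-clean.

In $\omega$, each line with switch 1 contributes 1 to $S$, and the arc $(x^-,x^+)$ contributes 1 more. Each such line has one marked segment, except that $I$ and $J$ have two each. So the number of marks exceeds $S(\omega)$ by one. □

*Proof of Lemma 2.5.* By symmetry, let $\gamma$ be segment $\xi$ of a column. Call the defects in the statement *relevant*. A relevant defect is *low* if $\xi=i-\ell$, and *high* if $\xi=i+\ell$.

*Defects with a given column $J$.* Deleting the segments of $J$ splits the tree into parts, one for each position on $J$. All crossings of $J$ are prescribed, so the states in a part depend only on the prescriptions in that part. Consequently:

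- $\omega$ and $\omega^{\rm lo}$ differ only in the parts at positions in $[i,i+\ell]$, and on segments of $J$ with index in $[i,i+\ell]$;
- $\omega$ and $\omega^{\rm hi}$ differ only in the parts at positions in $(i-\ell,i]$, and on segments of $J$ with index in $[i-\ell,i)$.

Let $k$ be the position of the part containing $\nu$, or the index of $\nu$ if it is a segment of $J$. Then $k-\xi\in[\ell,2\ell]$ for a low defect, and $\xi-k\in[\ell,2\ell]$ for a high one.

Given $J$, the number $k$ is fixed. It determines whether the defect is low or high, and then $\ell$ determines the defect. Since $|k-\xi|/2\le\ell\le|k-\xi|$, the relevant defects with column $J$ have total weight at most 2.

*The possible columns.* Let $\Pi$ be the path from $\gamma$ to $\nu$. For a relevant defect, $\gamma$ lies on $J$, or on a descendant of $J$ in a part where the two configurations agree. So $\Pi$ meets $J$. Until it does, every row segment on $\Pi$ leads from a child to its parent. Such a step goes forward on a row of type at most $\xi$, and it raises the column type by one.

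Let $J_1,\dots,J_n$ be the columns of the relevant defects, in the order in which $\Pi$ meets them. Those with column $J_n$ weigh at most 2. It remains to show that the others weigh at most 1, so assume $n\ge2$.

Consider a relevant defect with column $J_h$, where $h<n$. The path $\Pi$ leaves $J_h$ forward on a row of type $k\le\xi$, and it continues to the next crossing. So the defect is high, and $k\le i$.

Suppose $k<i$. The branch that $\Pi$ enters contains no prescribed node. It is entered along a forward arc, so none of its nodes reaches a prescribed 1. Its nodes that can be reached from $J_h$ have height greater than $j-i$, so their background value is 0. Thus $\omega$ and $\omega^{\rm hi}$ both have background values throughout this branch, and $\nu$ cannot lie in it.

Hence $k=i$. There is exactly one relevant defect with column $J_h$. Its crossing is the one where $\Pi$ leaves $J_h$, and its parameter is $\ell_h=\xi-k$.

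*The first defect bounds the others.* Let $(x,\ell_1)$ be the relevant defect with column $J_1$, and let $x$ have coordinates $(i,j)$. The cell $\nu$ lies in the branch entered by moving forward from $x$ on the row $I$. There $\omega^{\rm hi}$ has only background values.

In $\omega$, every prescribed 0 in this branch lies at a position greater than $j+\ell_1$ on a row of type at most $i$. Such a node, and every node that it reaches, has background value 0 anyway.

Let $\mathcal C$ consist of $x$ and the crossings in the branch with prescribed value 1. This set is connected. Its crossings have row type at most $i$ and column type at most $j+\ell_1$. By the previous paragraph, $\nu$ is located at, or is a segment incident to, a crossing that belongs to $\mathcal C$ or has a directed path to $\mathcal C$.

So after leaving $\mathcal C$, the path $\Pi$ reaches new crossings only by moving against the arcs. Every forward row step of $\Pi$ from $x$ up to $J_n$ therefore stays in $\mathcal C$. This has two consequences.

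- The columns $J_2,\dots,J_n$ have distinct types in $(j,j+\ell_1]$. Hence $n-1\le\ell_1$.
- For $1<h<n$, the path leaves $J_h$ on a row of type at most $i$. Hence $\ell_h\ge\xi-i=\ell_1$.

It follows that $\sum_{h<n}1/\ell_h\le(n-1)/\ell_1\le1$. □

## B Proofs of Some of the Results in Section 3

*Proof of Lemma 3.1.* All flow is sent at rate 1 along the selected copy of $H'$ and the selected extra arcs.

- The source of a row $L$ sends along $L$ during $[0,\theta_{v_L})$. This flow passes each node $p$ before time $\theta_p$, so it reaches $t$ by time $T$.
- For each column $L$, the source $o_1$ sends along $L$ during $[0,T-\theta_{v_L}-1)$. This flow passes each node $p$ no earlier than $\theta_p+1$. It uses the arc $(v_L,t)$ during $[\theta_{v_L}+1,T)$.
- The source of a column $L$ sends directly through $v_L$ to $t$ during $[0,\theta_{v_L}+1)$.

Rows are pairwise arc-disjoint, and so are columns. A row and a column use their shared arcs at different times. So the instance is in $K_T$.

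To compute the slack, replace $\pi_t=T'$ by $T$. Only a bounded number of arcs into $t$ have positive capacity, so this changes the slack by $O(1/T)$. An arc $(p,q)$ of $H'$ then contributes $(y_q-y_p)^+$. Writing $v=v_L$, the source of a row contributes $z_L(\pi_v-\theta_v)=z_Ly_v$.

For a column, combine the arc $(v,t)$, the column's share of the supply of $o_1$, and the column's own source. Together they contribute
$$(T-\pi_v)-(T-\theta_v-1)+(1-z_L)(\pi_v-\theta_v-1)=z_L(1-y_v).\qquad\square$$

*Proof of Lemma 3.2.* If the relative values $y$ are monotone along the path replacing an arc, that path contributes to $S'$ exactly what the arc contributes to $S$. This proves (a).

For (b), put $\Delta=2|\alpha'_W-\alpha_W|$. With default labels, node $p$ of $H$ has relative value $y_p+\varsigma\Delta$ if $p\in W$, and $y_p$ otherwise. Paths with both ends in $W$, or both ends outside $W$, are monotone.

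Now take a path with one end $p\in W$ and the other end $q\notin W$. Number base-$w$ digits from 0, and let $k$ be the highest digit in which $\alpha'_W$ and $\alpha_W$ differ. Consider an inner node, and let $g$ be its coordinate $g(W)$.

If $g>k$, give it the bit $y_p$ and no modifier. Its relative value is then $y_p+\varsigma\Delta$.

If $g\le k$, give it the bit $y_q$ and the modifier $(W,\varsigma)$. Its relative value is then $y_q+2\varsigma r_g$, where
$$r_g=\begin{cases}w^g-1-(\alpha_W\bmod w^g)&\text{if }\varsigma=+1,\\ \alpha_W\bmod w^g&\text{if }\varsigma=-1.\end{cases}$$
In both cases $r_0=0$ and $r_g$ is non-decreasing in $g$. The choice of $k$ gives $r_k\le|\alpha'_W-\alpha_W|-1$.

Since $|y_p-y_q|\le1$, the relative values move monotonically from $y_q$ to $y_p+\varsigma\Delta$. Hence $S'=S(y+\varsigma\Delta\mathbf 1_W,z)=0$, and Lemma 3.1 completes the proof. □

*Proof of Lemma 3.3.* Every instance lies in $P$, and every cut inequality is valid for $P$. Each second-order cone can be split into three-dimensional ones. So we may assume that the formulation uses a product of $O(w^c)$ half-lines and copies of
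$$\mathbb L=\{(\eta_0,\eta)\in\mathbb R\times\mathbb R^2:\|\eta\|\le\eta_0\}.$$
Pass to the smallest face of this product that contains all feasible values. This face is a product of the same kind, and Slater's condition holds on it.

By conic duality, as in [13, 23], the slack matrix is a sum of $O(w^c)$ matrices. Each is either nonnegative of rank one, or has entries $\langle f,h\rangle$, where $f\in\mathbb L$ depends on the cut and $h\in\mathbb L$ depends on the instance. All entries are $O(T)$. For a linear formulation only the first kind occurs, and we are done.

The cone $\mathbb L$ is isomorphic to the cone of positive semidefinite $2\times2$ matrices. Briët et al. [3] show that an $r\times r$ semidefinite factorization of a matrix with entries at most $U$ can be rescaled so that all factors have norm at most $\sqrt{rU}$. We may therefore assume that $f_0h_0=O(T)$ throughout.

For $0<\zeta<1/2$, Ben-Tal and Nemirovski [2] construct a polyhedral cone $Q$ with
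$$\mathbb L\subseteq Q\subseteq\{(\eta_0,\eta):\|\eta\|\le(1+\zeta)\eta_0\}$$
that has a linear formulation of size $O(\log(1/\zeta))$. For $f\in\mathbb L$, the linear function $h\mapsto\langle f,h\rangle+\zeta f_0h_0$ is nonnegative on $Q$. By Farkas' lemma, the matrix of these values is a sum of $O(\log(1/\zeta))$ nonnegative rank-one matrices.

Take $\zeta=w^{-4c-4}$. The total error is $O(w^cT\zeta)$, which is less than $w^{-c-1}$ for large $w$. □

*Proof of Lemma 3.4.* Put $\mu=1+1/\log w$. Let $\mathcal A$ be the set of tables not yet assigned to a part, and suppose that its density is at least $w^{-c-1}$. For a uniformly random table $A$, choose a partial table $\beta$ that maximizes
$$\mu^{-|\beta|}\Pr[A\in\mathcal A\mid A\text{ extends }\beta].$$
Comparison with the empty partial table gives $\mu^{|\beta|}\le w^{c+1}$, so $|\beta|=O(\log^2w)$. Let the tables in $\mathcal A$ that extend $\beta$ form a part $\mathcal P$. Remove them and repeat.

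By maximality, any assignment to $r$ further entries has probability at most $\mu^r|\mathcal L|^{-r}$ under the uniform distribution on $\mathcal P$. Apply this to the selected entries that $\beta$ does not fix. Their number is at most the constant $|\mathcal V|$, so each pattern has at most $1+o(1)$ times its uniform probability. The number of patterns is bounded and their probabilities sum to 1. Hence each pattern that agrees with $\beta$ also has at least $1-o(1)$ times its uniform probability. □
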